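# The Price of Modularity in Bandit Data-Driven Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit data-driven optimization (Shi et al., 2022) pairs an off-the-shelf predictor with an exploration bonus computed without looking at the individual being served. When interventions affect labels, the known guarantee for this design is $T^{2/3}$, whereas unrestricted algorithms attain $\sqrt T$. We determine how much of this gap the design itself causes. Suppose labels respond affinely to a $d$-dimensional intervention, with coefficients that depend on the features. Over $N$ individuals, the optimal worst-case regret of feature-blind exploration around a least-squares predictor is
$$\tilde\Theta\big(N^{(2d+2)/(3d+5)}\big).$$
The lower bound needs only two hypotheses, and holds even if the exploration module knows which is true. It follows from a sharp inequality for rankings of the Euclidean ball. Pulling decisions toward a random point attains the rate. On the action sets of volunteer recommendation, the exponent is exactly $2/3$ once the dimension is logarithmic in $N$.

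## 1 Introduction

Organizations that act on predictions usually maintain two pieces of software: a model that predicts outcomes and a solver that turns predictions into interventions. Their data describe only the interventions they have tried, so they also need to explore. The least disruptive way to do so is to add a third piece that adjusts the solver's objective.

The PROOF algorithm of Shi et al. (2022) works this way. It refits a predictor each round and minimizes the predicted cost plus an optimistic bonus. The bonus depends on past interventions and costs, but not on the current individual's features. We call such exploration *feature-blind*. This separation is what allows other predictors and other optimization problems, including non-convex ones, to be plugged in.

When interventions affect labels, Shi et al. add a phase of forced exploration, and their bound worsens from $\sqrt T$ to $T^{2/3}$. One might expect a better bonus to repair this. In the two linear models they analyze, feature-blind exploration can indeed reach the square-root rate. We show that it cannot once there are many interventions and their effects differ between individuals. The optimal exponent in dimension $d$ is
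$$\alpha_d=\frac{2d+2}{3d+5}=\frac23-\frac4{9d+15}.$$
It equals $6/11$ in the plane and $4/7$ in three dimensions. Thus $2/3$ can be improved in every fixed dimension, but no smaller exponent holds in all dimensions.

## 2 Related Work

Several lines of work obtain square-root regret in related models. We explain why they leave our question open, and summarize the comparison in Table 1.

First, parametric models are covered by linear bandits (Abbasi-Yadkori et al., 2011) and, without features, by performative prediction (Jagadeesan et al., 2022). These methods use confidence sets for the predictor's parameters.

Second, inverse gap weighting reduces contextual bandits to regression (Abe and Long, 1999; Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). It extends to large structured action sets (Xu and Zeevi, 2020; Foster et al., 2020; Qin and Zhang, 2026) by solving a design problem for each context. The closest work is Zhu et al. (2022). Their SpannerGreedy can reuse one design and has regret of order $T^{2/3}$. Their SpannerIGW recomputes a design from each prediction and has regret of order $\sqrt T$. We know of no earlier lower bound showing that such adaptation is necessary, and of no feature-blind rate below $T^{2/3}$ in this generality.

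Third, incentivized exploration studies how to steer myopic users. Chen et al. (2018) use payments with heterogeneous users and finitely many arms. Sellke (2023) proves an exponential lower bound under the different constraint of Bayesian incentive compatibility. Our reduction uses the familiar fact that an unlucky estimate can stall a greedy learner (see Banihashem et al., 2023).

Finally, our geometric lemma uses the smoothing property of the Radon transform (Natterer, 1986) and the Rademacher–Menshov dyadic decomposition. It is inspired by the high-low method for incidences (Guth et al., 2019; Cohen et al., 2025).

| Setting | Earlier guarantee with forced exploration | Feature-blind rate proved here |
|---|---|---|
| Fixed finite action set | $nT^{2/3}$ (Shi et al., Theorem 6) | $\tilde O(\sqrt N)$ |
| Same effect for everyone | $nT^{2/3}$ (Shi et al., Theorem 7) | $\tilde O(\sqrt N)$, feature law known |
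| Individual effects, fixed $d$ | $N^{2/3}$ (Zhu et al.) | $\tilde\Theta(N^{\alpha_d})$ |
| Individual effects, subsets of $C\log N$ volunteers | $N^{2/3}$ (Zhu et al.) | $\tilde\Theta(N^{2/3})$ |

*Table 1: Dependence on $N=nT$, for $T$ rounds of $n\le T$ individuals. Unrestricted algorithms attain $\tilde O(\sqrt N)$ in every row. The last two rows are our main results.*

## 3 Feature-Blind Bandit Data-Driven Optimization

Each of $T$ rounds brings $n$ individuals with i.i.d. features $x$. Let $N=nT$. Interventions lie in a compact subset $W$ of the unit ball of $\mathbb R^d$. An individual who receives $w$ reveals a label and a cost,
$$c=f(x,w)+\xi,\qquad u=p_0(x,w)+c^\top w+\mu^\top w+\eta .$$
The noises $\xi\sim\mathcal N(0,I_d)$ and $\eta\sim\mathcal N(0,1)$ are independent. The operating cost $p_0$ is known, continuous in $w$, and bounded by $1$ in absolute value. The vector $\mu$ lies in a known compact subset $\mathcal M$ of the unit ball.

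The mean label belongs to a known class $\mathcal F$, compact in the supremum norm, of functions
$$f(x,w)=F(x)+G(x)w,\qquad \|f(x,w)\|\le1 .$$
We assume that $\mathcal F$ has a $1/N$-net with at most $2^K$ elements, where $K\ge1$. The continuous model of Shi et al. has $p_0=0$, linear $F$ and constant $G$.

The *gap* of $w$ at $x$ is its expected cost minus the smallest expected cost at $x$. Gaps lie in $[0,6]$. The regret $R_T$ is the expected sum of the gaps of all $N$ interventions.

A *rule* is a Borel function $\Psi:[0,\infty)\times W\to\mathbb R$ that is strictly increasing in its first argument. An algorithm is *feature-blind* if it follows Procedure 1.

> **Procedure 1: Feature-blind exploration**
>
> Receive at most $n$ labeled examples collected under a default intervention. For $t=1,\dots,T$:
> 1. Fit $(\hat f_t,\hat\mu_t)\in\mathcal F\times\mathcal M$ by least squares on all data. Let $\Gamma_t(x,w)$ be the gap under this fit.
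> 2. For each individual, select a rule $\Psi$ before seeing that individual's features.
> 3. Observe $x$ and apply a minimizer of $w\mapsto\Psi(\Gamma_t(x,w),w)$.
> 4. Record the labels and costs.

Rules may be random and may depend on the entire past. We require that minimizers exist, and allow arbitrary tie-breaking.

An *additive* rule has the form $\Psi(\Gamma,w)=\Gamma+b(w)$. PROOF uses $b(w)=\min_{\nu\in B}(\nu-\hat\mu_t)^\top w$ for a confidence ball $B$. Forced exploration and random perturbation of the cost vector are also additive. General rules can, in addition, cap the predicted loss that exploration imposes on an individual.

### 3.1 Volunteer Recommendation

In the food rescue application of Shi et al., a platform notifies at most $k$ of $d$ volunteers, so the action set is
$$W_{d,k}=\{w\in\{0,1\}^d:\|w\|_1\le k\}.$$
Notifying one volunteer can change whether another claims the trip. Which volunteers compete depends on where the trip is, so $G$ should depend on $x$. Our upper bounds apply to $W_{d,k}$ after rescaling by $\sqrt k$.

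## 4 Algorithms and Regret Analysis

We begin with upper bounds and then match them. The notation $\tilde O$ hides powers of $\log N$. Proofs appear in Appendix A.

### 4.1 When Square-Root Regret Is Possible

We first set up a common analysis. Let $e_t(x,w)=(\hat f_t(x,w)-f(x,w),\,(\hat\mu_t-\mu)^\top w)$ be the error of the fit. For a fixed function $e$, let $\mathcal E_t(e)=\mathbb E\|e(x,w)\|^2$, where a fresh individual is treated as in round $t$. In our algorithms, all individuals of a round are treated according to the same law.

The next lemma is standard (Agarwal et al., 2012).

**Lemma 1.** *There is $D=O(K+d\log N)$ such that, with probability at least $1-1/N$, we have $n\sum_{t'<t}\mathcal E_{t'}(e_t)\le D$ for all $t$.*

Let $\gamma\in[0,1/2]$. An exploration scheme with rate $\varepsilon\le1/2$ has *$(L,\gamma)$-coverage* if two conditions hold for every fitted gap $\Gamma$. First, $\mathbb E\,\Gamma(x,w)=O(\varepsilon\log(1/\varepsilon))$. Second, for every policy $\pi$ and every possible error $e$,
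$$\mathbb E_x\frac{\|e(x,\pi(x))\|^2}{(\varepsilon+\Gamma(x,\pi(x)))^{2\gamma}}\le\frac L\varepsilon\,\mathbb E\|e(x,w)\|^2.\tag{1}$$
The following lemma extends the induction of Simchi-Levi and Xu (2022), which corresponds to $\gamma=1/2$.

**Lemma 2.** *A scheme with $(L,\gamma)$-coverage and rate $\varepsilon=(LD/N)^{1/(3-2\gamma)}$ has regret $\tilde O(n+N\varepsilon)$.*

If this choice of $\varepsilon$ exceeds $1/2$, the bound is trivial. The lemma identifies three cases in which nothing is lost in the exponent.

**Proposition 3.** *Regret $\tilde O(n+\sqrt{LDN})$ is attainable in each of the following cases.*

1. *If $W$ is finite, by a feature-blind algorithm with $L=|W|$. Here $f$ need not be affine.*
2. *If every member of $\mathcal F$ has constant $G$ and the feature law is known, by a feature-blind algorithm with $L=36d$.*
3. *In general, by an algorithm whose exploration sees $x$, with $L=(d+1)^2$.*

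Part 1 is a form of inverse gap weighting, and part 3 uses the scheme of Zhu et al. (2022).

### 4.2 Exploring Toward a Random Anchor

For the general case, choose $v_0,\dots,v_d\in W$ spanning a simplex of maximum volume, as in Awerbuch and Kleinberg (2008). By Cramer's rule, every $w\in W$ has barycentric coordinates in $[-1,1]$. Let $\phi(w)$ list the last $d$ coordinates, divided by $\sqrt d$, so that $\|\phi(w)\|\le1$. If $W$ has lower dimension, work in its affine hull, pad $\phi$ with zeros, and repeat $v_0$.

> **Algorithm 2: Random anchor**
>
> In Step 2 of Procedure 1, independently for each individual:
> 1. With probability $\varepsilon$, force a uniformly random $v_i$.
> 2. Otherwise, draw an anchor $z$ uniformly from the centered ball of radius $4$. Draw a tolerance $h$ with $\mathbb P(h>a)=\varepsilon/(\varepsilon+a)$ for $a\ge0$. Use the rule
> $$\Psi(\Gamma,w)=\Gamma+28\|\phi(w)-z\|+200\cdot\mathbf 1\{\Gamma>h\}.$$
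>
> The *additive variant* uses $\Psi(\Gamma,w)=\Gamma+h\cdot\mathbf 1\{\|\phi(w)-z\|>1\}$ instead.

Consider an intervention at distance $\ell$ from a hyperplane. The anchors closer to it than to the hyperplane fill a paraboloid of width about $\sqrt\ell$. Hence it is favored with probability about $\ell^{(d-1)/2}$, whatever the orientation of the hyperplane.

**Lemma 4.** *For some $L_d$ depending only on $d$, Algorithm 2 has $(L_d,\frac2{d+3})$-coverage, and its additive variant has $(L_d,\frac2{d+5})$-coverage. Both have $((d+1)^2,0)$-coverage.*

Combining Lemmas 2 and 4 gives our upper bound.

**Theorem 5.** *For fixed $d$, Algorithm 2 has regret $\tilde O(n+K^{1-\alpha_d}N^{\alpha_d})$. The additive variant satisfies the same bound with $\alpha_{d+2}$ in place of $\alpha_d$.*

### 4.3 A Matching Lower Bound

Our hard instances have $\mathcal M=\{0\}$ and a family of mean labels $f_\vartheta$, for $|\vartheta|\le1/2$. One fixed label coordinate contains a term $-\vartheta\tau(x,w)$, and nothing else depends on $\vartheta$. The true parameter is $\theta>0$.

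**Definition 1.** Such a family is an *$(\ell,\rho,\theta)$-trap*, where $\ell\le1$, if there are target sets $Y_x\subseteq W$ with the following properties.

- **(T1)** We have $|\tau|\le1$ everywhere, and $\ell/2\le\tau\le2\ell$ on $Y_x$.
- **(T2)** Under $f_\theta$, every $w\notin Y_x$ has gap at least $(\theta\ell+\tau(x,w)^2)/10$.
- **(T3)** If the fitted $\vartheta$ is negative, every fixed rule has a minimizer in $Y_x$ with probability at most $\rho$ over $x$.

To obtain a class of size $2^K$, add to the features a uniform group index in $\{1,\dots,K\}$, and give each group its own parameter in $\{-\theta,\theta\}$. The truth is $\theta$ in every group.

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Suppose $nK\le T$, and put*
$$N'=N/K,\qquad\theta=(\ell N')^{-1/3},\qquad\lambda=(\ell^4N')^{1/3}.$$
*If $C_0\le\lambda\le1/(C_0\rho)$, every feature-blind algorithm has regret $\Omega(K(\ell N')^{2/3})$ on $K$ copies of an $(\ell,\rho,\theta)$-trap.*

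It remains to make $\rho$ small. We let the apparently best interventions form a hyperplane on which $\tau=0$, and place the target at distance $\ell$ from it. A rule that reaches the target must rank it ahead of the whole hyperplane. The key lemma shows that no ranking does this much more often than distance to an anchor.

**Lemma 7.** *Let $d\ge2$ and $0<\ell<1/8$. Let $W$ be a ball of radius $1/4$. Draw $y$ uniformly from the concentric ball of radius $1/8$, and draw $\omega$ independently and uniformly from the unit sphere. Let $H=\{z:\langle\omega,z-y\rangle=-\ell\}$. For every Lebesgue measurable $b:W\to[-\infty,\infty]$,*
$$\mathbb P\big(b(y)<b(z)\text{ for all }z\in H\cap W\big)\le C_d\,\ell^{(d-1)/2}\log(1/\ell).$$

**Theorem 8.** *Fix $d\ge2$. Suppose $nK\le T$ and $N/K$ is sufficiently large. There is an instance with $W$ a ball, $|\mathcal F|=2^K$ and $\mathcal M=\{0\}$ on which every feature-blind algorithm has*
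$$R_T\ge c_d\,K^{1-\alpha_d}N^{\alpha_d}/\log N,$$
*where $c_d>0$ depends only on $d$.*

Since $n\le\sqrt N$, Theorems 5 and 8 match in both $N$ and $K$, up to logarithms.

### 4.4 When the Exponent Is Exactly 2/3

Theorem 8 uses a non-convex operating cost. In higher dimension, the inner-product cost and the action set of Shi et al. suffice.

**Theorem 9.** *There is an absolute constant $C$ such that the following holds for large $N$, $n\le T$ and $d\ge k\ge C\log N$. There is an instance on $W_{d,k}$ with $p_0=0$, $\mathcal M=\{0\}$ and $|\mathcal F|=2$ on which every feature-blind algorithm has*
$$R_T=\Omega\big(N^{2/3}/\log^{4/3}N\big).$$

For $d=O(\log N)$, the last statement of Lemma 4 gives a matching $\tilde O(N^{2/3})$ bound. On the same instance, Proposition 3 gives $\tilde O(\sqrt N)$ if exploration may see the features.

### 4.5 The Scope of the Bounds

The upper bounds hold for any learner with outputs in $\mathcal F\times\mathcal M$ that satisfies Lemma 1.

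Each lower bound concerns a single instance, so the rules may depend on the truth. The proofs apply unchanged to ordinary least squares clipped to $[-1/2,1/2]$. They also permit choosing among $M$ preselected rules after seeing $x$, which replaces $\rho$ by $M\rho$. A polylogarithmic $M$ changes Theorem 8 only by logarithms, and Theorem 9 tolerates $M=\sqrt N$.

The lower bounds do use a least-squares predictor refitted every round. They do not cover learners that build exploration into the predictor itself.

## 5 Conclusion

When interventions affect individuals differently, separating exploration from prediction raises the optimal regret exponent from $1/2$ to $(2d+2)/(3d+5)$. No redesign of PROOF's bonus avoids this. For purely additive rules, the optimal exponent lies between $\alpha_d$ and $\alpha_{d+2}$, and so equals $\frac23-\frac4{9d}+O(d^{-2})$. Its exact value remains open.

## Appendix A: Omitted Proofs

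### Proof of Lemma 1

Append the residual $u-p_0-c^\top w$ to each new label. The result has mean $(f(x,w),\mu^\top w)$ and standard Gaussian noise. Take a $2/N$-net of $\mathcal F\times\mathcal M$ with at most $2^K(3N)^d$ points.

Fix a net point with error $e$, so $\|e\|^2\le8$. Let $\Xi$ be its squared loss on one observation minus that of the truth. Then
$$\mathbb E[\exp(-\Xi/4)\mid x,w]=\exp(-\|e\|^2/8)\le1-\|e\|^2/16 .$$
For initial examples, this expectation is likewise at most $1$. Summing $\Xi$ over the data available before round $t$, we see that
$$\exp\Big(-\tfrac14\sum\Xi+\tfrac n{16}\sum_{t'<t}\mathcal E_{t'}(e)\Big)$$
is a supermartingale with mean at most $1$. By Ville's inequality and a union bound, with probability at least $1-1/(2N)$, all net points and all $t$ satisfy
$$n\sum_{t'<t}\mathcal E_{t'}(e)\le4\sum\Xi+O(K+d\log N).$$

With the same probability, every noise vector has norm $O(d+\log N)$. The least-squares fit has $\sum\Xi\le0$ and there are at most $2N$ observations. Its nearest net point therefore has $\sum\Xi\le O(d+\log N)$. For this point, $\mathcal E_{t'}(e_t)\le2\mathcal E_{t'}(e)+8/N^2$, which completes the proof. ∎

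### Proof of Lemma 2

Work on the event of Lemma 1. Its complement contributes at most $6$ to the regret. For a policy $\pi$, let $\Delta(\pi)$ and $\Gamma_t(\pi)$ be its true and fitted average gaps. Let $\delta_t(\pi)$ be the absolute error of its fitted average cost, so $\delta_t(\pi)\le\sqrt2\,\mathbb E_x\|e_t(x,\pi(x))\|$. Put $\varepsilon_t=(1+\varepsilon T)/t$.

For $t\ge2$, some integer $t'\in[t/2,t)$ has $\mathcal E_{t'}(e_t)\le3D/(nt)$. Apply Cauchy–Schwarz, Jensen's inequality, and (1) for round $t'$:
$$\delta_t(\pi)\le\sqrt{6T/t}\;\varepsilon^{1-\gamma}(\varepsilon+\Gamma_{t'}(\pi))^\gamma\le\sqrt{6\varepsilon_t(\varepsilon_t+\Gamma_{t'}(\pi))}\le\frac{\Gamma_{t'}(\pi)}{100}+151\varepsilon_t .$$
The middle step uses $\gamma\le1/2$.

We prove by induction that, for all $\pi$,
$$|\Gamma_t(\pi)-\Delta(\pi)|\le\tfrac12\Delta(\pi)+400\varepsilon_t .\tag{2}$$
This holds for $t=1$ because gaps are at most $6$. For $t\ge2$, the hypothesis at $t'$ and $\varepsilon_{t'}\le2\varepsilon_t$ give $\delta_t(\pi)\le\Delta(\pi)/50+159\varepsilon_t$. Applied to the true and the fitted optimal policies, this shows that the two optimal values differ by at most $159\varepsilon_t$. Hence (2) follows.

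Consequently $\Delta(\pi)\le2\Gamma_t(\pi)+800\varepsilon_t$. Each round uses a mixture of policies with average fitted gap $O(\varepsilon\log(1/\varepsilon))$. Summing over individuals and rounds proves the lemma. ∎

### Proof of Proposition 3

Draw $h$ as in Algorithm 2, so that $\mathbb E\min(h,6)=\varepsilon\log(1+6/\varepsilon)$. Each scheme below selects a gap of at most $h$, which gives the first coverage condition. We check (1) with $\gamma=1/2$, one coordinate of $e$ at a time.

*Part 1.* Subtract $h$ from the score of a uniformly random intervention. Each $y$ is selected with probability at least $\varepsilon/(|W|(\varepsilon+\Gamma(x,y)))$, which gives (1).

*Part 2.* Let $w_\nu$ minimize $\Gamma(x,w)+\nu^\top w$ subject to $\Gamma(x,w)\le h$. A large penalty expresses this constraint as a rule. Note that $w_0$ is greedy. Define
$$M_\nu=\mathbb E_{x,h}(w_\nu-w_0)(w_\nu-w_0)^\top .$$
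Let $M^*$ maximize the determinant over the closed convex hull of these matrices, restricted to the span of their ranges. First-order optimality gives $M_\nu\preceq dM^*$ for every $\nu$ (Kiefer and Wolfowitz, 1960). Choose a finite mixture $M\succeq M^*/2$. Play $w_0$ with probability $1/2$, and otherwise draw $\nu$ from this mixture.

Write $e(x,w)=e_0(x)+\beta^\top w$. Then $\beta^\top M\beta\le4\,\mathbb E e(x,w)^2$. If $h\ge\Gamma(x,\pi(x))$ and $a>0$, one of the choices $\nu=\pm a\beta$ satisfies
$$|\beta^\top(w_\nu-w_0)|\ge|\beta^\top(\pi(x)-w_0)|-6/a .$$
Letting $a\to\infty$ gives
$$\mathbb E_x\frac{\varepsilon\,(\beta^\top(\pi(x)-w_0))^2}{\varepsilon+\Gamma(x,\pi(x))}\le4d\,\beta^\top M\beta .$$
Since $\mathbb E e(x,w_0)^2\le2\,\mathbb E e(x,w)^2$, inequality (1) holds with $L=32d+4\le36d$.

*Part 3.* Given $x$, take a barycentric spanner of the vectors $(1,w)/\sqrt{\varepsilon+\Gamma(x,w)}$. It consists of at most $d+1$ of these vectors, indexed by interventions $w_i$, and represents all the others with coefficients in $[-1,1]$. Pick a uniform $w_i$. Play it if its gap is at most $h$, and play greedily otherwise. For every $y$,
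$$\frac{e(x,y)^2}{\varepsilon+\Gamma(x,y)}\le(d+1)\sum_i\frac{e(x,w_i)^2}{\varepsilon+\Gamma(x,w_i)}\le\frac{(d+1)^2}\varepsilon\,\mathbb E[e(x,w)^2\mid x].$$

In each case, Lemma 2 gives the stated regret. ∎

### Proof of Lemma 4

Unless an intervention is forced, both rules select a gap of at most $h$. For the main rule, this holds because a greedy intervention scores at most $140$. The first coverage condition follows.

Fix $x$, a point $y\in W$, and one coordinate $e$ of the error. Assume $e(y)>0$, changing sign if needed. Barycentric coordinates give $e(y)^2\le(d+1)\sum_ie(v_i)^2$. The forced step therefore proves the claim for $\gamma=0$.

Now let $s=(d-1)/2$ and $\gamma=1/(s+2)$. Put $a=\varepsilon+\Gamma(x,y)$ and $\ell=(a/7)^\gamma\le1$. It suffices to show
$$\mathbb E\,e(w)^2\gtrsim\varepsilon\,e(y)^2/\ell^2,\tag{3}$$
where implied constants depend only on $d$.

Write $e(w)=e(v_0)+\langle\beta,\phi(w)\rangle$, with $\beta_i=\sqrt d\,(e(v_i)-e(v_0))$. The forced step gives $\mathbb E e(w)^2\gtrsim\varepsilon\|\beta\|^2$. This proves (3) if $\ell\|\beta\|\ge e(y)$.

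Otherwise let $\omega=\beta/\|\beta\|$, or any unit vector if $\beta=0$. Call $w$ *good* if $\langle\omega,\phi(w)-\phi(y)\rangle\ge-\ell/2$. Good interventions have $e(w)\ge e(y)/2$. Write $z=\phi(y)+\kappa\omega+z^\perp$ with $z^\perp\perp\omega$, and consider the event
$$h>\Gamma(x,y),\qquad 1\le\kappa\le2,\qquad\|z^\perp\|^2\le\ell/2 .$$
Its probability is $\gtrsim(\varepsilon/a)\ell^s=\varepsilon/(7\ell^2)$. On this event, $\|\phi(y)-z\|\le\kappa+\ell/4$, while every intervention that is not good has $\|\phi(w)-z\|>\kappa+\ell/2$. Since $28\ell/4\ge a>\Gamma(x,y)$, the selected intervention is good. This proves (3).

For the additive variant, take $\gamma=1/(s+3)$ and use the event
$$h>\Gamma(x,y),\qquad 1-\ell/2\le\kappa\le1-\ell/4,\qquad\|z^\perp\|^2\le\ell/4 .$$
Its probability is $\gtrsim(\varepsilon/a)\ell^{s+1}=\varepsilon/(7\ell^2)$. The unit ball around $z$ contains $\phi(y)$, so it also contains $\phi(w)$ for the selected $w$. Every such $w$ is good, and (3) follows. ∎

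### Proof of Theorem 5

Apply Lemmas 2 and 4. The exponent $1-1/(3-2\gamma)$ equals $\alpha_d$ for $\gamma=2/(d+3)$, and $\alpha_{d+2}$ for $\gamma=2/(d+5)$. ∎

### Proof of Lemma 6

Fix one group and let $R$ be its expected regret. Put
$$U=\theta^{-2}=\theta\ell N'=(\ell N')^{2/3}=\sqrt{\lambda N'} .$$
Since $nK\le T$, we have $U\ge n$. We show that $R=\Omega(U)$.

*Step 1: the fit follows a Brownian path.* After removing known terms, each label in this group provides an observation $\theta\tau+\xi'$ with $\xi'\sim\mathcal N(0,1)$. Over the group's data so far, let
$$V=\sum\tau^2,\qquad S=\sum\tau(\theta\tau+\xi').$$
The fitted parameter is negative whenever $S<0$.

Let $B$ be a Brownian motion independent of all other randomness. Process individuals in order. Whenever $\tau\ne0$, generate the noise as $\xi'=(B(V+\tau^2)-B(V))/\tau$. Each $V$ is a stopping time at which the next $\tau$ is determined, so the strong Markov property gives the correct law. Thus $S=B(V)+\theta V$.

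Let $E$ be the event that $B(v)+\theta v<0$ throughout $[U,3U]$. By Brownian scaling, $q=\mathbb P(E)$ is a positive absolute constant.

*Step 2: escaping requires information.* Let $V^-$ be the total increase of $V$ during rounds that begin with $S<0$. By (T1) and (T3), target interventions contribute at most $4\ell^2\rho N'$ to $\mathbb EV^-$. By (T2), the others contribute at most $10R$. Since $\ell^2N'=\lambda U$,
$$\mathbb EV^-\le4U/C_0+10R .$$
If $R\ge qU/80$, we are done. Otherwise, for large $C_0$, Markov's inequality gives $\mathbb P(V^-\ge U)\le q/4$.

The initial data and each round increase $V$ by at most $n\le U$. So if $V$ ever exceeds $3U$, some round begins with $V\in[U,2U]$. On $E$, that round and all following rounds begin with $S<0$ until $V$ passes $3U$. This forces $V^-\ge U$. Hence the final value of $V$ is at most $3U$ with probability at least $3q/4$.

*Step 3: little information implies regret.* If $V\le3U$, then (T1) allows at most $12U/\ell^2=12N'/\lambda\le N'/4$ target interventions. By Chebyshev's inequality, the group has at least $N'/2$ members except with probability $4/N'\le4/C_0^3\le q/4$. With probability at least $q/2$, therefore, at least $N'/4$ members miss their target. Each incurs gap at least $\theta\ell/10$, so $R\ge qU/80$.

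Summing over the $K$ groups completes the proof. ∎

### Proof of Lemma 7

Let $s=(d-1)/2$. Implied constants depend only on $d$. Identify $(\omega,u)\in\mathbb S^{d-1}\times\mathbb R$ with the hyperplane $\{z:\langle\omega,z\rangle=u\}$. Norms $\|\cdot\|_2$ are taken over this space, and $|\cdot|$ denotes measure.

For measurable $Z\subseteq W$, let $A_Z(\omega,u)$ be the $(d-1)$-dimensional volume of the corresponding section of $Z$. It is defined almost everywhere. For any measurable set $\mathcal L$ of hyperplanes, Fubini's theorem gives
$$\mathbb P(y\in Z,\ H\in\mathcal L)\lesssim\int_{\mathcal L}A_Z(\omega,u+\ell)\,d\omega\,du .\tag{4}$$

*Step 1: one pair of sets.* We claim that
$$\mathbb P(y\in Z,\ H\in\mathcal L)\lesssim\ell^s\sqrt{|Z|\,|\mathcal L|}\tag{5}$$
if either $|Z|\le\ell^d$, or $A_Z=0$ almost everywhere on $\mathcal L$.

The Fourier transform of $A_Z(\omega,\cdot)$ at $\zeta$ is $\widehat{\mathbf 1_Z}(\zeta\omega)$. It is bounded by $|Z|$ in absolute value. Polar coordinates and Plancherel's theorem give
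$$\iint|\widehat{\mathbf 1_Z}(\zeta\omega)|^2|\zeta|^{2s}\,d\zeta\,d\omega\lesssim|Z| .\tag{6}$$
Splitting frequencies at $|\zeta|=1/\ell$ yields $\|A_Z\|_2^2\lesssim|Z|^2/\ell+\ell^{2s}|Z|$. If $|Z|\le\ell^d$, then (5) follows from (4) and Cauchy–Schwarz.

For the second case, (6) shows that for almost every $\omega$, the function $A_Z(\omega,\cdot)$ has square-integrable weak derivatives up to order $m=\lfloor s\rfloor$. Define the Taylor remainder
$$\tilde A_Z(\omega,u)=A_Z(\omega,u+\ell)-\sum_{j=0}^m\frac{\ell^j}{j!}\,\partial_u^jA_Z(\omega,u).$$
Its Fourier multiplier satisfies
$$\Big|\exp(i\ell\zeta)-\sum_{j=0}^m\frac{(i\ell\zeta)^j}{j!}\Big|\le2\min(|\ell\zeta|^m,|\ell\zeta|^{m+1})\le2|\ell\zeta|^s .$$
By (6), $\|\tilde A_Z\|_2^2\lesssim\ell^{2s}|Z|$.

The derivative of a locally absolutely continuous function vanishes almost everywhere on the function's zero set. Applying this $m$ times shows that the entire Taylor polynomial vanishes almost everywhere on $\mathcal L$. The integrand in (4) therefore equals $\tilde A_Z$, and Cauchy–Schwarz again gives (5).

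*Step 2: from sets to rankings.* Let $J=\lceil d\log_2(1/\ell)\rceil$. Partition $W$ into measurable cells $Z_1,\dots,Z_{2^J}$ of equal volume, in nondecreasing order of $b$, splitting level sets if necessary. Each cell has volume at most $\ell^d$.

Let $i(y)$ be the index of the cell containing $y$. Let $j(H)$ be the least $j$ with $A_{Z_j}(H)>0$. This exists almost surely, because $H$ meets the interior of $W$. The event in the lemma implies $i(y)\le j(H)$.

Split the pairs $\{(i,j):i\le j\}$ into $J+1$ families of blocks. The first family consists of the diagonal pairs. For each of the $J$ dyadic lengths $2,4,\dots,2^J$, another family consists of the blocks $I^-\times I^+$, where $I^-$ and $I^+$ are the left and right halves of a dyadic interval of that length.

Each block describes an event $\{y\in Z,\ H\in\mathcal L\}$. For a diagonal block, $|Z|\le\ell^d$. For any other block, $A_Z=0$ on $\mathcal L$ by the definition of $j(H)$. So (5) applies to every block.

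Within one family, the sets $Z$ are disjoint subsets of $W$. The sets $\mathcal L$ are disjoint subsets of the hyperplanes meeting $W$, which have bounded measure. By Cauchy–Schwarz, each family contributes $O(\ell^s)$. Summing over the $J+1$ families proves the lemma. ∎

### Proof of Theorem 8

Let $W$ be the closed ball of radius $1/4$ centered at $(3/4,0,\dots,0)$, so $w_1\in[1/2,1]$. Let $x=(y,\omega)$ and $H$ be as in Lemma 7. Define
$$\tau=\langle\omega,w-y\rangle+\ell,\qquad f_\vartheta=(-\vartheta\tau,0,\dots,0),\qquad p_0=\min\{|\tau|/2,\ \|w-y\|\}.$$
The expected cost is $p_0-\vartheta\tau w_1$. Let $Y_x=\{w\in W:\|w-y\|\le\ell/4\}$. Property (T1) is immediate.

*Property (T2).* Suppose $\theta\le1/10$. The cost at $y$ is at most $-\theta\ell/2$. Outside $Y_x$ we have $|\tau|\le\ell+\|w-y\|\le5\|w-y\|$. The cost there is at least $|\tau|/5-\theta|\tau|\ge\tau^2/10$, as required.

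*Property (T3).* Let $\vartheta\in[-1/2,0)$. Where $\tau\le0$ we have $\|w-y\|\ge|\tau|$, so $p_0=|\tau|/2$. It follows that the fitted cost lies in $[0,|\tau|]$ everywhere. It vanishes on the nonempty set $H\cap W$, so it equals the fitted gap $\Gamma$. Therefore
$$\Gamma(w')\le\|w'-z\|\qquad\text{for all }w'\in W,\ z\in H .$$
On $Y_x$ we have $p_0=\|w-y\|$ and $\tau>0$, so $\Gamma(w)>\|w-y\|$.

Given a rule $\Psi$, define
$$b(z)=\inf_{w'\in W}\Psi(\|w'-z\|,w').$$
This function does not depend on $x$. It is Lebesgue measurable, since its strict sublevel sets are projections of Borel sets. If $w\in Y_x$ is a minimizer, then for all $w'\in W$ and $z\in H\cap W$,
$$b(y)\le\Psi(\|w-y\|,w)<\Psi(\Gamma(w),w)\le\Psi(\Gamma(w'),w')\le\Psi(\|w'-z\|,w').$$
Taking the infimum over $w'$ gives $b(y)<b(z)$. By Lemma 7, (T3) holds with $\rho=C_d\ell^s\log(1/\ell)$, where $s=(d-1)/2$.

*Parameters.* Take $\ell=c\,(N'\log^3N')^{-1/(3s+4)}$ for a small constant $c$ depending on $d$. Then
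$$\lambda\rho=C_d\,(\ell^{3s+4}N')^{1/3}\log(1/\ell)\le1/C_0$$
for large $N'$. Also $\theta\to0$, and $\lambda\to\infty$ because $s>0$. Lemma 6 gives regret $\Omega(K(\ell N')^{2/3})$. Since $\frac23\cdot\frac{3s+3}{3s+4}=\alpha_d$, the theorem follows. ∎

### Proof of Theorem 9

We use the theorem of Frankl and Rödl (1987) in the following form, which is also a special case of Theorem 1.1 of Dodos and Karamanlis (2023).

> There is $c_1>0$ with the following property. Let $i\in[r/8,3r/8]$ be an integer. If $\mathcal A,Z\subseteq\{0,1\}^r$ satisfy $\langle a,z\rangle\ne i$ for all $a\in\mathcal A$ and $z\in Z$, then $|\mathcal A||Z|/4^r\le2\exp(-c_1r)$.

*Construction.* Let $r=\lceil C_1\log N\rceil$ for a large absolute constant $C_1$, and choose $C$ so that $r+1\le k$. Write $z=(w_1,\dots,w_r)$. The features are independent uniform vectors $a,y\in\{0,1\}^r$. Define
$$j(z)=\langle a,z-y\rangle+1,\qquad Q_\vartheta(z)=j(z)\Big(j(z)-1+\frac{\|z-y\|_1}r-\vartheta\Big).$$
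On the cube, the second factor equals $\langle\beta,z\rangle+\beta_0-\vartheta$, where
$$\beta_i=a_i+(1-2y_i)/r,\qquad\beta_0=\|y\|_1/r-\langle a,y\rangle .$$

Put $\ell=1/(20r^2)$. The first $r$ coordinates of $f_\vartheta$ are $\ell j(z)\beta$. Coordinate $r+1$ is $\ell\,(j(z)(\beta_0-\vartheta)-10r^2)$, and the rest are zero. This function is affine in $w$. Its norm is at most $1$, because $|j|\le2r$, $|\beta_i|\le2$ for $i\ge1$, and $|\beta_0|\le r$.

If $w_{r+1}=1$, the expected cost is $\ell(Q_\vartheta(z)-10r^2)$. If $w_{r+1}=0$, it is at least $-4\ell r^2$. Let $\tau=\ell j(z)$ and $Y_x=\{w:z=y,\ w_{r+1}=1\}$. Property (T1) holds.

*Property (T2).* We have $Q_\vartheta(y)=-\vartheta$. For $z\ne y$ and $-1/2\le\vartheta\le1/(2r)$, integrality of $j$ gives $Q_\vartheta(z)\ge j^2/(2r)$:

- If $j=0$, then $Q_\vartheta=0$.
- If $j=1$, then $Q_\vartheta\ge1/r-\vartheta$.
- If $j\ge2$, then $Q_\vartheta\ge j(j-5/4)$.
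- If $j\le-1$, then $Q_\vartheta\ge|j|(|j|-1/2)$.

Suppose $\theta\le1/(2r)$. A non-target with $w_{r+1}=1$ then has gap at least $\theta\ell+\ell j^2/(2r)$. One with $w_{r+1}=0$ has gap at least $\theta\ell+6\ell r^2$. Both bounds are at least $\theta\ell+\tau^2$.

*Property (T3).* Let $\vartheta<0$. Given a rule $\Psi$, let $b(z)$ be the minimum of $\Psi(0,w)$ over interventions that begin with $(z,1)$. Whenever $j(z)=0$, these interventions have fitted gap zero and the targets have positive fitted gap. So a target can be a minimizer only if $b(y)<b(z)$ for every $z$ with $j(z)=0$.

Let $\delta=\exp(-c_1r/2)$, and let $Z$ consist of $\lceil\delta2^r\rceil$ points with the smallest values of $b$. If a target is a minimizer, then one of three events occurs.

1. The point $y$ lies in $Z$. This has probability at most $\delta+2^{-r}$.
2. The integer $\langle a,y\rangle-1$ lies outside $[r/8,3r/8]$. This has probability $\exp(-\Omega(r))$ by Hoeffding's inequality.
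3. For some integer $i\in[r/8,3r/8]$, we have $\langle a,z\rangle\ne i$ for all $z\in Z$. This has probability at most $2r\delta$ by the Frankl–Rödl theorem.

For large $C_1$, property (T3) therefore holds with $\rho=1/N$.

*Parameters.* Take $K=1$. For large $N$, we have $\theta\le1/(2r)$ and $C_0\le\lambda\le N^{1/3}\le1/(C_0\rho)$. Lemma 6 gives
$$R_T=\Omega\big((\ell N)^{2/3}\big)=\Omega\big(N^{2/3}/\log^{4/3}N\big).\qquad∎$$
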